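# The width threshold for online and priority bipartite matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Pena and Borodin proved that $\log n/\log\log n$ deterministic online algorithms, run in parallel, cannot asymptotically beat the greedy ratio $\frac12$ for bipartite matching. Buchbinder, Naor and Wajc later showed that $(\log n)^{1+o(1)}$ of them can. We determine the threshold together with its leading constant: it is $\log_2 n$. At width $(1+\delta)\log_2 n$ the optimal ratio is $\frac12+\Theta(\delta/\log(1/\delta))$ for small $\delta$, whether or not solutions may branch and be cut.

We then let the algorithm order its input. If all solutions share one adaptively chosen order, width $o(\log n)$ still gives only $\frac12$, while width $c\log n$ beats $\frac12$ for every $c>0$. If each solution has its own fixed order, a constant number of deterministic algorithms finds a matching of size $(1-\frac1e)\mathrm{OPT}-\epsilon n$.

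## 1 Introduction

Randomization raises the optimal ratio for online bipartite matching from $\frac12$ to $1-\frac1e$ [13]. A deterministic algorithm might try to recover part of this gain by keeping several solutions and returning the best, or by choosing the order of its input. Pena and Borodin [16] proved a $\frac12$ inapproximation for each extension separately: for width $\log n/\log\log n$, and for priority algorithms with a single solution. They left the combination, in the priority branching tree (pBT) model [1], as future work.

We find the width at which their first bound stops holding, and we study the combined models. Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 treats online width, Section 5 treats priority width, and Section 6 lists open problems.

### 1.1 Our results

All logarithms are base 2 unless written $\ln$.

- Online width $(1+\delta)\log n$ gives ratio at most $\frac12+O(\delta/\log(1/\delta))$, even with branching and cutting (Theorem 1). In particular, width $(1+o(1))\log n$ does not beat $\frac12$.

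- This is tight. A polynomial time algorithm of the same width, which does not branch after the start and never cuts, has ratio $\frac12+\Omega(\delta/\log(1/\delta))$ (Theorem 2).

- With an adaptively chosen order shared by all solutions, width $o(\log n)$ does not beat $\frac12$, even with cutting (Theorem 3). This one statement implies both inapproximations of [16] mentioned above.

- With a shared adaptive order there is no sharp threshold. Without cutting, the optimal advantage over $\frac12$ at width $c\log n$, for small $c$, is $2^{-1/c}$ up to a factor polynomial in $1/c$ (Theorems 3 and 4).

- The order must be shared for such a bound to hold. For every $\epsilon>0$, the best of a constant number of fixed priority algorithms finds $(1-\frac1e)\mathrm{OPT}-\epsilon n$ edges (Theorem 5). The loss here is additive, and these algorithms are not efficient.

## 2 Preliminaries: the problem and the width models

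### 2.1 One-sided bipartite matching

An instance is a bipartite graph $G$ with an offline side $V$ of size $n$ and online vertices named $1,\dots,n$. The algorithm knows $V$ and $n$. A *data item* is the name of an online vertex together with its neighbourhood. We write $\mathrm{OPT}$ for the size of a maximum matching.

The *asymptotic ratio* of an algorithm is the $\liminf$, as $n\to\infty$, of its worst ratio on instances of size $n$. Parameters such as $\delta,c,\epsilon$ stay fixed as $n$ grows. We write $H_2$ for the binary entropy function, and use the standard bound $\sum_{i\le pk}\binom ki\le2^{H_2(p)k}$ for $p\le\frac12$.

### 2.2 Width models

We use the deterministic models of [16]. A *width-cut-$k$* algorithm keeps a list of at most $k$ matchings. When $u$ arrives it forms a new list. Each new entry extends an old entry, either by matching $u$ to a free neighbour or by leaving $u$ unmatched. Every entry therefore has one *ancestor* at each earlier time. The output is the largest final entry.

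A *width-$k$* algorithm never cuts, meaning that every old entry is extended at least once. A *max-of-$k$* algorithm starts with $k$ entries and extends each exactly once per item.

By repeating entries, we index the list by $[k]$. The *free set* $F(v)\subseteq[k]$ of an offline vertex $v$ consists of the indices of the current matchings that leave $v$ unmatched.

We consider three ways of ordering the items.

- **Online.** An adversary chooses the order.
- **Shared adaptive order.** Before each step, the algorithm totally orders all possible items, using everything it has seen. It then receives the first unprocessed item of the instance. Width 1 is the adaptive priority model [5], and the fixed order pBT model [1] is also a special case.
- **Independent orders.** There are $k$ priority algorithms, each reading the instance in its own order, and the best result is returned.

### 2.3 Two counting tools

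Our adversaries assign distinct offline *partners* to online vertices, and so exhibit a large matching. They choose the partners by the following lemma.

**Lemma 1.** *Suppose we are given disjoint groups of $r$ vertices each, and sets $D_1,\dots,D_k$ of size at most $z$. We can pick one vertex from each group so that every $D_j$ contains at most $1.5z/r+\log k$ picked vertices.*

*Proof.* Pick uniformly and independently, and let $Z_j$ count the picked vertices in $D_j$. A group with $i$ vertices in $D_j$ contributes a factor $1+i/r$ to $\mathbb E\,2^{Z_j}$. Hence $\mathbb E\sum_j2^{Z_j}\le ke^{z/r}$. Take an outcome that meets this bound, and use $\log e<1.5$. ∎

For a max-of-$k$ algorithm, the *load* $x_w$ of an online or offline vertex $w$ is the fraction of the matchings that cover $w$. An arriving vertex *fills* its neighbour $v$ if it is matched to $v$ in every matching where $v$ is free.

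Fix a maximum matching $M^*$, and call the ends of its edges *mates*. Using the final loads, define the *surplus*

$$\sigma=\sum_{uv\in M^*}(x_u+x_v-1)+\sum_{w\text{ not covered by }M^*}x_w .$$

Each vertex occurs in exactly one summand, which we call its *term*. Distinct vertices on the same side have distinct terms. The loads add up to twice the average size of the matchings, so

$$\text{average size}=\tfrac12(\mathrm{OPT}+\sigma).\tag{1}$$

## 3 Related work

Karp, Vazirani and Vazirani [13] introduced the optimal randomized algorithm Ranking. Dürr, Konrad and Renault [9] applied the de-randomization of Böckenhauer et al. [2] to approach $1-\frac1e$ with $O(\log n)$ advice bits. Mikkelsen [14] showed that exceeding this ratio takes linear advice. When $n$ is known, $b$ advice bits are equivalent to the max-of-$2^b$ model [16].

Pena and Borodin [16] limited max-of-$k$ algorithms to $n/2+k^k$ edges on graphs with a perfect matching. They extended the $\frac12$ bound to constant width without cutting. Their adversary classifies the offline vertices by the matchings that have used them, and recurses on each class. All our adversaries use this classification, and the one in Section 5.1 also keeps the recursion.

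The closest later result is that of Buchbinder, Naor and Wajc [6], who obtain ratio $0.536$ with $(1+o(1))\log\log n$ random bits. For fixed parameters their seed has $\log\log n+O(1)$ bits, which is width $O(\log n)$ with an unspecified constant. Our algorithm in Section 4.2 has the two-choice, two-level form of their simplest algorithm, with a code in place of a small-bias space.

Borodin, Boyar, Larsen and Pankratov [3] proved that fixed priority algorithms need linear advice to find near-optimal matchings. Their bound concerns ratios close to 1 and a different input model.

Section 5.3 builds on the primal-dual analysis of Ranking by Devanur, Jain and Kleinberg [8], the decreasing-path locality argument of Nguyen and Onak [15], and Erdős's tournaments in which every small set is dominated [10]. It also uses the familiar device of letting distant vertices share random values through a colouring. Using the input itself as a source of randomness appears in Goldreich and Wigderson [12] and, for random arrival orders, in Borodin, Karavasilis and Zhang [4]. Our guarantee holds for every input.

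## 4 Online width results

### 4.1 Width inapproximation

We start with a short argument that already replaces $k^k$ by $k2^{k-1}$ and allows cutting.

**Lemma 2.** *For every online width-cut-$k$ algorithm there is a graph with a perfect matching on which it finds at most $n/2+k2^{k-1}$ edges.*

*Proof.* While some $k+1$ non-partner vertices have the same free set, present a vertex $u$ adjacent to exactly these. The new list matches $u$ to at most $k$ of them. Make another one the partner of $u$, and never show it again. At most $k2^k$ non-partners remain at the end. Give each of them an online neighbour of degree one, completing a perfect matching.

Let $M$ be a final matching that matches $a$ of the vertices of degree $k+1$. If such a vertex is matched, all its neighbours were free in the ancestor of $M$ when it arrived. Its partner is therefore free in $M$. So $|M|\le n-a$. Also $|M|\le a+k2^k$, and we add the two inequalities. ∎

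For $k>\log n$, all free sets may be different. The adversary then enlarges each free set slightly, so that many become equal. The next lemma constructs an asymmetric covering code (see [7]) in which the enlargements can be spread evenly over the $k$ matchings.

**Lemma 3.** *Fix an integer $r\ge16$ and let $\lambda=\log(r/8)/r$. For large $k$ there is a family $\mathcal A$ of at most $2^{(1-\lambda)k+o(k)}$ subsets of $[k]$ with the following property. Any sets $F_1,\dots,F_N\subseteq[k]$ have supersets $A_1,\dots,A_N\in\mathcal A$ such that each $j\in[k]$ lies in $A_i\setminus F_i$ for at most $8N/r+1$ indices $i$.*

*Proof.* Let $t=\lfloor k/r\rfloor$ and $Q=(r/8)^t$. Put each subset of $[k]$ into $\mathcal A$ independently with probability $2k/Q$.

Let $F,E\subseteq[k]$ be disjoint, with $|E|\ge k/8$. There are $\binom{|E|}t\ge Q$ ways to add $t$ elements of $E$ to $F$. The probability that none of them gives a member of $\mathcal A$ is at most $e^{-2k}$. There are at most $3^k$ such pairs $(F,E)$, and $|\mathcal A|\le4k2^k/Q$ with probability at least $\frac12$. So we can fix a family of this size that works for all pairs.

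Add to $\mathcal A$ all sets with more than $3k/4$ elements. There are at most $2^{H_2(1/4)k}\le2^{(1-\lambda)k}$ of them.

Now treat the sets $F_i$ in turn, adding at most $t$ elements to each. Call an element *overused* if it has been added more than $8N/r$ times. There are at most $Nk/r$ additions, so at most $k/8$ elements are overused. If $|F_i|>3k/4$, take $A_i=F_i$. Otherwise, the set $E$ of elements outside $F_i$ that are not overused has size at least $k/8$. Add $t$ elements of $E$ to reach a member of $\mathcal A$. ∎

**Theorem 1.** *For all sufficiently small $\delta>0$, every online width-cut-$k$ algorithm with $k\le(1+\delta)\log n$ has asymptotic ratio at most*

$$\frac12+O\!\left(\frac{\delta}{\log(1/\delta)}\right),$$

*even on graphs with a perfect matching.*

*Proof.* We may assume $k=\lfloor(1+\delta)\log n\rfloor$. Let $r=\lfloor\log(1/\delta)/(2\delta)\rfloor$. For small $\delta$ we have $\lambda\ge\delta$, so the family of Lemma 3 has size at most $n^{1-\delta^2+o(1)}=o(n)$.

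The adversary plays $T=\lceil r\ln r\rceil$ rounds. Initially all offline vertices are *live*. A round that starts with $N$ live vertices proceeds as follows.

1. Apply Lemma 3 to the free sets $F(v)$ of the live vertices, obtaining sets $A(v)$.
2. Divide the live vertices into groups of $r$ with a common value of $A(v)$. Fewer than $r|\mathcal A|$ vertices are left over, and they stop being live.
3. For each group, present one online vertex whose neighbourhood is that group.
4. After all these vertices are processed, choose a partner from each group as described next. Partners stop being live and are never shown again.

Consider a matching in the list at step 4, and let $j$ be the index of its ancestor at the start of the round. Call a live vertex $v$ *dangerous* for this matching if the matching used $v$ during the round, or if $j\in A(v)\setminus F(v)$. At most $9N/r+1$ vertices are dangerous. By Lemma 1, we can choose the partners so that each matching in the list has at most $14N/r^2+1+\log k$ dangerous partners.

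Each round multiplies the number of live vertices by at most $1-1/r$. Hence the values of $N$ sum to at most $rn$, and at most $n/r+o(n)$ vertices never become partners. Give each of these an online neighbour of degree one. The graph now has a perfect matching.

Let $M$ be a final matching, and suppose it matches $a$ of the vertices presented during the rounds. Then

$$|M|\le a+n/r+o(n).$$

Let $u$ be one of these $a$ vertices, matched in $M$ to $w$, and let $v$ be its partner. Let $j$ index the ancestor of $M$ at the start of that round. Then $j\in F(w)\subseteq A(w)=A(v)$. If $v$ is not dangerous for the ancestor of $M$ at the end of the round, then $j\in F(v)$ and $v$ was not used in the round. In that case $v$ is free in $M$. Summing over the rounds gives

$$n-|M|\ge a-14n/r-o(n).$$

The two inequalities yield $2|M|\le n+15n/r+o(n)$. ∎

### 4.2 A matching algorithm

**Theorem 2.** *Let $0<\delta<1$, and define $\gamma\in(0,\frac14)$ by $H_2(2\gamma)=\delta/2$. For large $n$ there is a polynomial time online max-of-$k$ algorithm with $k\le(1+\delta)\log n$ whose matchings have average size at least $(\frac12+\frac\gamma{10})\mathrm{OPT}$. As $\delta\to0$, we have $\gamma=\Theta(\delta/\log(1/\delta))$.*

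*Proof.* Let $k$ be the largest even integer not exceeding $(1+\delta)\log n$. Following Gilbert [11], greedily build a maximal family of $k/2$-element subsets of $[k]$, called *codewords*, subject to two conditions. The family is closed under complements, and distinct members satisfy $|F\setminus F'|\ge\gamma k$. This takes time $2^{O(k)}=n^{O(1)}$.

Every $k/2$-element set is at Hamming distance less than $2\gamma k$ from a codeword, since otherwise it could be added together with its complement. So for large $n$ the number of codewords is at least

$$\frac{2^{(1-\delta/2)k}}{k+1}\ge n .$$

Each offline vertex is *fresh* (load 0), *coded* (its free set is a codeword), or *spent* (load at least $\frac12+\gamma$). When $u$ arrives, apply the first rule that fits.

1. If $u$ has two fresh neighbours, take an unused complementary pair of codewords. Match $u$ to the first neighbour in the matchings of one codeword, and to the second in the matchings of the other. Both neighbours become coded.
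2. If $u$ has one fresh neighbour, fill it. It becomes spent.
3. If $u$ has a coded neighbour $v$, fill it. If $u$ has another coded neighbour $v'$, also match $u$ to $v'$ in the matchings of $F(v')\setminus F(v)$, where the free sets are taken before the step. The one or two vertices used become spent.
4. Otherwise fill a neighbour of least load, if $u$ has a neighbour.

Rule 1 is used at most $n/2$ times, so there are enough codewords. Distinct coded vertices have distinct codewords, so in rule 3 the vertex $v'$ does reach load at least $\frac12+\gamma$.

Rules 1 and 4 give $x_u+x_v\ge1$ for every neighbour $v$ of $u$. Rules 2 and 3 give $x_u+x_v\ge1+\gamma$, because one of two cases holds:

- $x_u\ge\frac12+\gamma$, and every neighbour now has load at least $\frac12$;
- $x_u=\frac12$, and every neighbour is now spent.

Thus all terms of $\sigma$ are non-negative. Let $P$ count the uses of rule 1, and let $\Gamma$ count the uses of rules 2 and 3. Each online vertex counted by $\Gamma$ has term at least $\gamma$, so $\Gamma\le\sigma/\gamma$.

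At most $2\Gamma$ vertices become spent. A vertex served by rule 4 has only spent neighbours, so $M^*$ covers at most $2\Gamma$ such vertices. Hence $\mathrm{OPT}\le P+3\Gamma$.

Exactly $2P$ vertices are ever coded. At most $3\Gamma$ of them have a mate served by rules 2–4. Each of the others has no mate or a mate of load 1, so its term is at least $\frac12$. Hence $2P\le3\Gamma+2\sigma$.

It follows that $\mathrm{OPT}\le\sigma+4.5\,\Gamma\le5\sigma/\gamma$, and (1) completes the proof. ∎

Since $b$ advice bits amount to $2^b$ parallel solutions, the advice threshold is determined up to rounding.

**Corollary 1.** *Suppose $n$ is known. No deterministic online algorithm with $\log\log n+o(1)$ advice bits has asymptotic ratio above $\frac12$. For every fixed $\eta>0$, some algorithm with $\lceil\log\log n+\eta\rceil$ advice bits does.*

## 5 Priority width results

### 5.1 Inapproximation for a shared adaptive order

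An algorithm that orders its input can ask for late items early. The adversary must therefore keep a set of *allowed* items that only shrinks, and must have an answer to every item in it. We arrange this by adding a few extra neighbours to each late item, which make it look like an early item until its time comes.

**Theorem 3.** *Let $c>0$ be sufficiently small and let $k\le c\log n$. With a shared adaptive order:*

1. *every width-cut-$k$ algorithm has asymptotic ratio at most $\frac12+O(c\log(1/c))$;*
2. *every width-$k$ algorithm has asymptotic ratio at most $\frac12+O(2^{-1/c}/c)$.*

*In particular, no width-cut-$o(\log n)$ algorithm has asymptotic ratio above $\frac12$.*

*Proof.* Fix an integer $r\ge4$ and let $T=\lceil r\ln r\rceil$. Let $\beta=(T+1)2^{kT}$ if the algorithm may cut, and $\beta=(T+1)^{k+1}$ otherwise. We show that the asymptotic ratio is at most $\frac12+\frac2r$ whenever $\beta\log(2k)=o(n)$. Part 1 then follows by taking the largest $r$ with $T\le1/(2c)$. Part 2 follows by taking the largest $r$ with $T+1\le2^{1/c-1}$.

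*Buckets.* The adversary grows a tree of subsets of $V$, called *buckets*, with root $V$ at depth 0. A new bucket is *opened* if its depth is less than $T$ and it has at least $2r$ vertices. Otherwise it is abandoned. When a bucket opens, all its vertices are *unreserved*. When it closes, it leaves behind a subset called its *pad*. Let $Q(B)$ be the union of the pads of the buckets above $B$ in the tree.

A *regular item* for an open bucket $B$ has an unused name and a neighbourhood $Q(B)\cup N$, where $N\subseteq B$ contains at least $r$ unreserved vertices. After the algorithm processes such an item, the adversary reserves $r$ of these vertices as the item's group.

If fewer than $2r$ vertices of $B$ are then unreserved, $B$ closes in three steps. Let $m_B$ be the number of items presented for $B$.

1. Choose a partner from each group by Lemma 1. Here $D_j$ is the set of vertices of $B$ that the current matching $j$ used while $B$ was open.
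2. Make the unreserved vertices the pad of $B$. Their number is at least $r$ and less than $2r$.
3. Partition the remaining vertices of $B$ by their current free sets. The classes are the children of $B$.

Open buckets are disjoint from one another and from all pads and partners. So while $B$ is open, only its own items can use its vertices, and $|D_j|\le m_B$.

*The number of buckets.* There are never more than $\beta$ buckets. With cutting, this holds because each bucket has at most $2^k$ children.

Without cutting, every earlier matching is an ancestor of a current one. Consider a bucket of depth $\ell$. For each current matching, record the least depth $i\in\{1,\dots,\ell\}$, if any, such that the depth-$i$ bucket on the path from the root was already matched when it was created. Two distinct buckets of depth $\ell$ have different records, as one sees at the depth where their paths separate. So there are at most $(\ell+1)^k$ buckets of depth $\ell$.

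*The game.* Let $f=\lceil n/r+2r\beta\rceil$. Regular items are allowed until $n-f$ of them have been presented. At that point, step 1 alone is applied to every bucket that is still open.

The root closes after at most $n/r<n-f$ items. From then on, *filler* items are also allowed, until $f$ of them have been presented. A filler has an unused name, and its neighbourhood is the pad of the root. At every step, the adversary presents the allowed item that comes first in the algorithm's order.

Suppose no bucket is open. Each non-partner then lies in a pad, in an abandoned bucket of size less than $2r$, or in a bucket of depth $T$. The children of a bucket together hold at most a $1-1/r$ fraction of it. So there are at most $2r\beta+(1-1/r)^Tn\le f$ non-partners, and $n-f$ regular items have already been presented. The game therefore presents exactly $n$ items, and $\mathrm{OPT}\ge n-f$.

*Consistency.* The allowed set only shrinks. Reserving vertices, using names and reaching the two limits all remove items from it. When $B$ closes, a regular item for one of its children has neighbourhood $Q(B)\cup N$, where $N\subseteq B$ contains the pad of $B$. The pad consists of at least $r$ vertices that were unreserved throughout the life of $B$. So the item was already allowed as a regular item for $B$. The same argument applies to fillers and the root.

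Each presented item was therefore first, in the order used at its step, among all the items not yet presented. The game is the true run of the algorithm on the resulting instance.

*The count.* Let $M$ be a final matching, and let $a$ be the number of regular items that $M$ matches into their own buckets. Every other edge of $M$ ends in a pad, so

$$|M|\le a+2r\beta .$$

All vertices of a bucket have the same free set when it opens. So if an item is counted by $a$, its whole bucket was free in the ancestor of $M$ at that time. The item's partner is then free in $M$, unless it was used while the bucket was open. By step 1,

$$n-|M|\ge a-\sum_B\left(1.5\,m_B/r+\log k\right)\ge a-1.5\,n/r-\beta\log k .$$

Hence $|M|\le n/2+n/r+o(n)$, while $\mathrm{OPT}\ge n-n/r-o(n)$. For $r\ge4$ the ratio is at most $\frac12+\frac2r+o(1)$. ∎

### 5.2 An algorithm of width $c\log n$

The adversary of Theorem 1 regroups vertices according to their current free sets. An algorithm that chooses the order can prevent this. It forces the adversary to group vertices whose whole histories agree, and there can be far more than $2^k$ histories.

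**Theorem 4.** *For $0<c\le\frac14$ there is a max-of-$k$ algorithm with a shared adaptive order and $k\le c\log n$ whose asymptotic ratio is $\frac12+\Omega(c^3\,2^{-1/c})$.*

*Proof.* Let $h=\lceil1/c\rceil$, $q=h2^{h+6}$ and $L=q-q/h$. Let $k$ be the largest multiple of $hq$ not exceeding $c\log n$, and let $s=k/q$.

*Labels.* We build a tree of *labels* of depth $L$. A label of depth $\ell$ carries a set $F\subseteq[k]$ of size $ps$, where $p=q-\ell$. The root carries $[k]$.

For $\ell<L$, identify $F$ with $[s]\times\mathbb Z_p$. Take a maximal code $W\subseteq\mathbb Z_p^s$ that is closed under adding $(1,\dots,1)$ and has minimum Hamming distance at least $s/h$. By maximality every word is at distance less than $s/h$ from $W$, so $|W|\ge p^s/(2^sp^{s/h})$.

Each $w\in W$ defines a *part* $\{(i,w_i):i\in[s]\}$ of $F$, and a child label that carries $F$ minus this part. The parts form $K_\ell=|W|/p$ partitions of $F$, one for each orbit of the shift. The sets $F',F''$ of two sibling labels satisfy $|F'\setminus F''|\ge s/h$.

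Since $p\ge2^{h+6}$, $sL=k(1-1/h)$ and $h\ge4$, we have for large $n$

$$\log\prod_{\ell<L}K_\ell\ \ge\ k\left(1-\tfrac1h\right)\left((h+6)\left(1-\tfrac1h\right)-1\right)-q\log q\ \ge\ \left(h+\tfrac12\right)k-q\log q\ \ge\ \log n.\tag{2}$$

*The algorithm.* An offline vertex is either *clean* or *spent*. A clean vertex has a label, and its free set is the set of that label. Its load is therefore $\ell/q$, where $\ell$ is the depth of the label. Initially every vertex is clean and has the root label.

The algorithm is a sequence of loops, each of which runs while some unprocessed item has a stated property. To implement this, it orders all possible items by the first loop, from the current one on, whose property they now have.

There are phases $\ell=0,\dots,L$, each with two loops. Write $p=q-\ell$. In both loops one rule takes precedence. If the arriving vertex $u$ has a spent neighbour of load at most $\ell/q$, it fills a spent neighbour of least load and does nothing else. We call this a *repair*. Otherwise $u$ is served as follows.

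1. *While some item $u$ has clean neighbours $v,v'$ with different labels.* Match $u$ to $v'$ in exactly $s/h$ matchings of $F(v')\setminus F(v)$, and fill $v$. Both become spent. This is a *gain*.

2. *While some item $u$ has a clean neighbour of depth $\ell$.* Suppose it has $t$ such neighbours. They have a common label, with set $F$. If $\ell<L$, take the next partition of this label in cyclic order.
   - If $t>p$, match $u$ to $p$ of these neighbours, using one part for each. They receive the corresponding child labels. This is a *raise*.
   - If $t\le p$, do the same for $t-1$ of them. Match $u$ to the last one in the rest of $F$, and declare that vertex spent. This is also a *gain*.

After phase $L$, every remaining item fills a neighbour of least load, if it has a neighbour.

*The algorithm is well defined.* We claim that at the start of phase $\ell$, the clean neighbours of each unprocessed item have depth $\ell$, and their labels are equal or siblings. This holds for $\ell=0$, and it makes loop 1 possible. After loop 1, the clean neighbours of each unprocessed item share one label. After loop 2, those that are still clean have moved to children of this label. This proves the claim.

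Each step that uses a partition removes at least one vertex from its label and gives each child at most one vertex. So if $m$ vertices ever have a given label of depth $\ell$, at most $\lceil m/K_\ell\rceil$ ever have any one of its children. By (2), at most one vertex ever has a given label of depth $L$. In loop 2 of phase $L$ we therefore have $t=1$, and no partition is needed. Items processed after phase $L$ have only spent neighbours.

*Analysis.* Every step ensures $x_u+x_v\ge1$ for all neighbours $v$ of $u$. So all terms of $\sigma$ are non-negative.

A gain ensures $x_u+x_v\ge1+\frac1{hq}$. In loop 1, we have $x_u=1-\frac\ell q+\frac1{hq}$, and all neighbours have load at least $\ell/q$. In loop 2, we have $x_u=1-\ell/q$, and afterwards all neighbours have load above $\ell/q$. This suffices because all loads are multiples of $\frac1{hq}$. In both cases also $x_u\ge1/h$. Hence the number $\Gamma$ of gains satisfies $\Gamma\le hq\sigma$.

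At most $2\Gamma$ vertices become spent. So there are at most $2\Gamma$ repairs, and $M^*$ covers at most $2\Gamma$ of the items processed after phase $L$. If $R_\ell$ is the number of raises in phase $\ell$, then

$$\mathrm{OPT}\le\sum_\ell R_\ell+5\Gamma .$$

Let $n_\ell$ count the vertices that ever have a label of depth $\ell$, and let $\rho_\ell=n_{\ell+1}/(q-\ell)$. Then $R_\ell\le\rho_\ell$ and $\rho_L=0$.

For $1\le\ell\le L$, consider the $n_\ell-n_{\ell+1}$ vertices whose last label has depth $\ell$. At most $R_\ell$ of them are mates of raises of phase $\ell$. Let $e_\ell$ count the others. Then

$$(q-\ell+1)\rho_{\ell-1}=n_\ell\le n_{\ell+1}+\rho_\ell+e_\ell=(q-\ell+1)\rho_\ell+e_\ell .$$

Thus $\rho_{\ell-1}\le\rho_\ell+he_\ell/q$, and so $\sum_\ell R_\ell\le h\sum_\ell e_\ell$.

Of all the vertices counted by the $e_\ell$, at most $5\Gamma$ are spent or are mates of gains or repairs. Any other vertex counted by $e_\ell$ ends clean, with load $\ell/q$. It has no mate, or its mate is a raise of a phase before $\ell$. In both cases its term is at least $1/q$. Hence

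$$\sum_\ell e_\ell\le5\Gamma+q\sigma\le6hq\sigma .$$

We conclude that $\mathrm{OPT}\le11h^2q\sigma$. By (1), the ratio is at least $\frac12+\frac1{22h^2q}$. ∎

### 5.3 Constant width with independent orders

The hard instances above all have $\mathrm{OPT}=\Omega(n)$. The next theorem shows that no such instances exist when each solution has its own order.

**Theorem 5.** *For every $\epsilon>0$ there is a constant $k$ such that the following holds for all large $n$. There are $k$ deterministic fixed priority algorithms, each ordering the items by their names alone, whose matchings have average size at least $(1-\frac1e)\mathrm{OPT}-\epsilon n$ on every instance.*

We first construct a bounded degree subgraph $H$ on which Ranking does well. On $H$, a nearly proper colouring with constantly many colours can replace the random ranks. Each algorithm then reads a small sample of the items first, and uses the sample to choose a colouring.

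Let $\xi=1/\lceil9/\epsilon\rceil$ and $d=\xi^{-4}$, where we assume $\epsilon<1$. Choose an integer $R$ with $d^{2R}/(R+1)!\le d^{-2}$. Let $\Lambda=d^{4R+3}$ and $D=d\Lambda+1$. Fix an order on $V$.

**The subgraph.** Ranking gives each $v\in V$ an independent uniform rank $y_v\in[0,1]$. It takes the online vertices in the order $1,\dots,n$, and matches each to its free neighbour of least rank.

We construct $H$ deterministically, in the same order. Suppose its edges at $1,\dots,u-1$ have been chosen, and consider Ranking on these edges. Let $Y_v=y_v$ if $v$ is left free, and $Y_v=1$ otherwise. For $A\subseteq V$ let $Y_A=\min_{v\in A}Y_v$, with $Y_\emptyset=1$.

The *type* of $v$ is the vector $\left(\lfloor d\Pr[Y_v<i/d]\rfloor\right)_{i=1}^d$. There are at most $\tau=(d+1)^d$ types. The *candidates* of $u$ are its first $D$ neighbours in $G$ of each type, or all its neighbours of a type if there are fewer. The neighbourhood of $u$ in $H$ is a set $A$ of candidates that minimizes

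$$\mathbb E[Y_A]+|A|/d ,$$

with ties broken by a fixed rule.

**Lemma 4.** *The graph $H$ has maximum degree at most $d$. There is also a constant $C=C(d)$ with the following property. From the items in any interval of names, one can compute a list of at most $C^n$ edge sets that includes the set of edges of $H$ at these items.*

*Proof.* Removing $v$ from $A$ raises $\mathbb E[Y_A]$ by at least $1/d$. It changes $Y_A$ by at most 1, and only when Ranking matches $u$ to $v$. So Ranking uses each edge of $H$ with probability at least $1/d$. This bounds the degrees on both sides.

To list the possibilities for an interval, guess the types of all offline vertices at its start. The current types determine the candidates of the next item. For each candidate, guess whether it is chosen and, if so, its new type. No other type changes. So we can take $C=\tau(\tau+1)^{\tau D}$. ∎

Let $J$ be the graph on $V$ that joins two vertices when they have a common neighbour in $H$. Distances and balls below refer to $J$. Its degrees are at most $d^2$, so a ball of radius $2R+1$ has at most $\Lambda$ vertices.

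Call $v$ *shallow* if no path of $J$ with $R$ edges starts at $v$ and has decreasing ranks. By the choice of $R$, this fails with probability at most $d^{-2}$.

Ranking matches $v$ to its first neighbour in $H$ that is not matched to a vertex of smaller rank, if there is one. Applying this rule recursively gives the following fact.

> **Locality.** The relative order of the ranks in the ball of radius $R$ around $v$ determines whether $v$ is shallow and, if it is, whether and to whom it is matched.

The same statements hold for every initial part of $H$.

**Lemma 5.** *The expected size of the Ranking matching on $H$ is at least $(1-\frac1e-4\xi)\mathrm{OPT}$, where $\mathrm{OPT}$ refers to $G$.*

*Proof.* Fix an edge $uv$ of $G$. Let $A$ and the variables $Y_w$ be as they were when $u$ was added to $H$. Define

$$\Delta(w)=\mathbb E[Y_A]-\mathbb E[Y_{A\cup\{w\}}]=\mathbb E[(Y_A-Y_w)^+]=\int_0^1\Pr[Y_w<z\le Y_A]\,dz .$$

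We first show that $\Delta(v)\le3/\sqrt d$. By the choice of $A$, every candidate $w$ has $\Delta(w)\le1/d$. So suppose $v$ is not a candidate. Then $D$ candidates have the same type as $v$. One of them, say $w$, is at distance more than $2R$ from all of $A$ in the graph built before $u$.

Let $a(z)=\Pr[Y_A\ge z]$ and $b_w(z)=\Pr[Y_w<z]$, and define $b_v$ likewise. If we replace $Y_{w'}$ by 1 for every non-shallow $w'\in A\cup\{w\}$, then $Y_A$ and $Y_w$ become independent, by locality. The replacement changes something with probability at most $(d+1)/d^2\le2/d$. Hence

$$a(z)b_w(z)\le\Pr[Y_w<z\le Y_A]+4/d,\qquad\text{and so}\qquad\int_0^1 a\,b_w\le5/d .$$

The function $b_v$ is 1-Lipschitz, and $v$ has the type of $w$. Thus $b_v\le b_w+2/d$, which gives

$$\Delta(v)\le\int_0^1\min(a,b_v)\le\int_0^1\sqrt{a\,b_v}\le\sqrt{7/d}\le3/\sqrt d=3\xi^2 .$$

We now adapt the argument of [8]. When Ranking uses an edge whose offline end has rank $y$, give the share $e^{y-1}$ to that end and $1-e^{y-1}$ to the online end.

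Let $\theta$ be the rank of the vertex matched to $u$ when Ranking runs on $H-v$, with $\theta=1$ if there is none. It is independent of $y_v$. By induction on time, every vertex that is free in the run on $H-v$ is also free in the run on $H$. So the share of $u$ is at least $1-e^{\theta-1}$.

If $v$ is never matched in the run on $H$, the two runs coincide. Then $Y_A=\theta$ and $Y_v=y_v$. Therefore

$$\Pr[y_v<\theta,\ v\text{ unmatched}]\le\Pr[\theta-\xi<y_v<\theta]+\Pr[Y_A-Y_v\ge\xi]\le\xi+\Delta(v)/\xi\le4\xi .$$

The expected share of $v$ is thus at least

$$\mathbb E\int_0^\theta e^{y-1}\,dy-4\xi=\mathbb E[e^{\theta-1}]-\tfrac1e-4\xi .$$

The expected shares of $u$ and $v$ add up to at least $1-\frac1e-4\xi$. Sum this over a maximum matching of $G$. ∎

**Colourings.** Let $\chi:V\to[K]$, where the constant $K$ is chosen later. For a permutation $\pi$ of $[K]$, let $M(\chi,\pi)$ be the result of Ranking on $H$ with ranks $\pi(\chi(v))$, breaking ties by the order of $V$.

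A *conflict* is a path in $H$ that has at most $2R$ online vertices and joins two distinct offline vertices of the same colour. Let $\eta=\xi/\Lambda$. Call $\chi$ *bad* if it has at least $\eta n$ vertex-disjoint conflicts.

**Lemma 6.** *If $\chi$ is not bad, then the average of $|M(\chi,\pi)|$ over all $\pi$ is at least $(1-\frac1e)\mathrm{OPT}-6\xi n$.*

*Proof.* Suppose at least $\xi n$ vertices have a repeated colour in their ball of radius $R$. Greedily choose at least $\eta n$ of them at pairwise distance more than $2R+1$. Each gives a conflict whose offline vertices lie in its ball. These conflicts are disjoint, so $\chi$ is bad.

Hence all but $\xi n$ vertices have distinct colours throughout their ball. For such a vertex, a random $\pi$ orders the ball uniformly. By locality, the vertex is matched with probability at least its probability under Ranking minus $d^{-2}$. Since $d^{-2}\le\xi$, the claim follows from Lemma 5. ∎

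**Choosing a colouring from a sample.** Choose a constant $m$ with $(1-\xi^{2R})^{\eta m/(8R)}\le\xi$. Divide the names into $m$ intervals, called *blocks*, each of size at most $2n/m$. A *view* consists of a set $S$ of blocks and the items in those blocks. A *random* $S$ includes each block independently with probability $\xi$.

**Lemma 7.** *For a suitable constant $K$ and all large $n$, there is a map from views to colourings with the following property. On every instance, the colouring $\chi_S$ assigned to the view of a random $S$ is bad with probability at most $2\xi$.*

*Proof.* Let $\alpha=\eta/(2m^{2R})$. By Lemma 4, a view determines a list of at most $C^{mn}$ graphs of maximum degree at most $d$, one of which is the part of $H$ at the viewed items. Call $\chi$ *suspect* for the view if it has at least $\alpha n$ disjoint conflicts in some listed graph.

*A bad colouring is usually suspect.* Fix an instance and a bad $\chi$, and fix at least $\eta n$ disjoint conflicts. Classify the conflicts by the set of blocks that they meet. There are at most $m^{2R}$ classes. Call a set of blocks *heavy* if its class contains at least $\alpha n$ conflicts. The heavy classes together contain at least $\eta n/2$ conflicts.

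Take a maximal family of disjoint heavy sets, and let $g$ be its size. Its union has at most $2Rg$ blocks and meets every heavy set. Each block meets at most $2n/m$ of the conflicts. Hence $2Rg\cdot2n/m\ge\eta n/2$, that is, $g\ge\eta m/(8R)$.

By the choice of $m$, a random $S$ contains a heavy set with probability at least $1-\xi$. In that case $\chi$ is suspect for the view of $S$.

*A pool with few suspects.* In a listed graph, at most $\Lambda n$ pairs of offline vertices can be the ends of a conflict. So a uniformly random colouring is suspect for a fixed view with probability at most $C^{mn}2^{\Lambda n}K^{-\alpha n}$. Choose the constant $K$ so that this is at most $2^{-4n}$.

Draw an indexed pool of $4^n$ independent random colourings. Over all instances there are at most $2^{m+n^2}$ views. The probability that some view has $n$ or more suspects in the pool is at most

$$2^{m+n^2}\left(4^n\,2^{-4n}\right)^n=2^{m-n^2}<1 .$$

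Fix a pool in which every view has fewer than $n$ suspects.

*The tournament.* Following Erdős [10], fix a tournament on the pool in which, for every set of at most $n$ members, some member beats all of them. One exists because a random tournament fails with probability at most $4^{n^2}(1-2^{-n})^{4^n-n}$, which is less than 1 for large $n$. Assign to each view a member that beats all its suspects.

Now fix an instance, let $S$ and $S'$ be independent random sets, and let $p=\Pr[\chi_S\text{ is bad}]$. It is impossible that $\chi_S$ is suspect for $S'$ and also $\chi_{S'}$ is suspect for $S$, since each would beat the other. So when both colourings are bad, one of them is bad and not suspect for the other view. By independence and the first step,

$$p^2\le2p\xi .$$

Hence $p\le2\xi$. ∎

*Proof of Theorem 5.* There is one algorithm for each vector $\omega\in[1/\xi]^m$ and each permutation $\pi$ of $[K]$. Thus $k=\xi^{-m}K!$, which depends only on $\epsilon$.

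The algorithm first reads the blocks in $S=\{i:\omega_i=1\}$, leaves their vertices unmatched, and computes $\chi_S$. It then reads the other items in increasing order of name. When $u$ arrives, all items with smaller names are known. The algorithm can therefore construct $H$ up to $u$ and treat $u$ as $M(\chi_S,\pi)$ does. Its output is a subset of that matching.

Average over $\omega$ and $\pi$. By Lemmas 6 and 7, the average size of $M(\chi_S,\pi)$ is at least $(1-\frac1e)\mathrm{OPT}-8\xi n$. The sample contains $\xi n$ items on average. The total loss is at most $9\xi n\le\epsilon n$. ∎

## 6 Conclusion and open problems

The width needed to beat $\frac12$ depends on who controls the order. It is $\log n$, with a sharp threshold, when the adversary does. It is any positive multiple of $\log n$ when the algorithm chooses one order adaptively. It is constant, on instances with $\mathrm{OPT}=\Omega(n)$, when each solution has its own order.

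Several questions remain.

- A single fixed order lies between the first two models. Its threshold is therefore $\Theta(\log n)$, but we have not determined whether it is sharp.
- With a shared adaptive order and cutting, the advantage at width $c\log n$ lies between $\Omega(c^32^{-1/c})$ and $O(c\log(1/c))$. Does cutting help?
- Can Theorem 5 be made efficient, and can its loss $\epsilon n$ be replaced by $\epsilon\,\mathrm{OPT}$?
- What is the exact optimal online ratio at width $c\log n$, as a function of $c>1$?
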